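\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the testing bounds for\\ high-dimensional geometry in random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Ding, Eldan and R\'acz showed that the spherical random geometric graph $G(n,p,d)$ can be distinguished from the Erd\H{o}s--R\'enyi graph $G(n,p)$ when $p$ is fixed and $d\ll n^3$, and when $p=c/n$ and $d\ll\log^3 n$, but for no value of $p$ when $d\gg n^3$. We give a short, self-contained proof of all three statements. The first two follow from one second moment calculation and one triangle estimate, which holds for every $p$ and $d$. The third follows from a bound on the mutual information between one inner product and all the others. The proof needs no random matrix theory, Gaussian approximation, concentration of measure, or estimates for the Gamma function.
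\end{abstract}

\section{Introduction}

Many network models place the vertices in a hidden metric space and join those that are close. Before fitting such a model, one would like to know whether the hidden space leaves any trace in the graph. Bubeck, Ding, Eldan and R\'acz~\cite{BDER} studied this question as a test between two hypotheses on a graph $G$ with vertex set $[n]$:
\[
H_0: G\sim G(n,p), \qquad\qquad H_1: G\sim G(n,p,d).
\]
In $G(n,p)$ the edges are independent and each has probability $p$. To sample $G(n,p,d)$, draw independent uniform points $X_1,\dots,X_n$ on the unit sphere $\Sph\subset\mathbb{R}^d$, and join $i$ to $j$ when $\langle X_i,X_j\rangle\ge t_{p,d}$. The threshold is chosen so that each edge again has probability $p$. We take $d\ge2$ throughout.\footnote{For $d=1$, the only $p\in(0,1)$ for which the model exists is $p=1/2$. It is then supported on at most $2^n$ of the $2^{\binom n2}$ graphs, so Theorem~\ref{th:main}(a) is immediate.}

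\medskip

The main theorem of~\cite{BDER} locates the limit of testability at $d\asymp n^3$ for constant $p$, and gives a test for $p=c/n$ that works when $d\ll\log^3n$. Our purpose is to give a simpler proof of this theorem.

\subsection{Related work}

Devroye, Gy\"orgy, Lugosi and Udina~\cite{DGLU} observed that the two models merge as $d\to\infty$. To show that $d\gg n^3$ suffices, the authors of~\cite{BDER} compare the densities of a Wishart matrix and a GOE matrix, as Jiang and Li~\cite{JL} did independently. This comparison has since been refined~\cite{RR,Meyer}, and has been approached through the chain rule for relative entropy~\cite{BG,EM} and through second moments~\cite{BBH}. However it is proved, two more steps are needed to return to the sphere: one must remove the random lengths of the Gaussian vectors, and compare $\sqrt d\,t_{p,d}$ with a Gaussian quantile. See~\cite[Appendix~A]{BDER} and~\cite[Section~3.2]{LR}.

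\medskip

The work closest to our lower bound is that of Brennan, Bresler and Nagaraj~\cite{BBN}. They reduce the problem to the law of one edge given the others, and isolate that edge by a Gram--Schmidt coupling. We borrow the reduction, and our orthogonal decomposition is a variant of their coupling. They go on to estimate the conditional probability of the edge, which takes quantitative control of spherical tails and yields better bounds for small $p$. We replace that analysis by a comparison of two entropies. The use of entropy in this circle of problems goes back to Bubeck and Ganguly~\cite{BG}.

\medskip

On the testing side, we use the signed triangle statistic and the second moment scheme of~\cite{BDER}. There the dense and sparse regimes are handled by different statistics, and the probability of a triangle is estimated in four cases ($d$ small, $p<1/2$, $p=1/2$ and $p>1/2$). Liu, Mohanty, Schramm and Yang~\cite[Appendix~A]{LMSY} built on that analysis to show that signed triangles succeed for $d\ll(np\log(1/p))^3$ over a wide range of $p$. Mao, Wu and Xu~\cite{MWX} control the moments of the statistic for general kernels through traces of the kernel operator. The matching lower bound, which is much harder when $p\to0$, was recently established in broad ranges by Hunter, Milojevi\'c and Sudakov~\cite{HMS} and by Du, Mao, Sun, Wu and Xu~\cite{DMSWX1,DMSWX2}. Our proof relies on none of these results.

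\subsection{Contributions and content of the paper}

We prove the following, where $\TV$ denotes total variation distance.

\begin{theorem}[{\cite[Theorem~1]{BDER}}]\label{th:main}
\leavevmode
\begin{enumerate}[(a)]
\item If $p\in(0,1)$ is fixed and $d/n^3\to0$, then $\TV(G(n,p),G(n,p,d))\to1$.
\item If $c>0$ is fixed and $d/\log^3n\to0$, then $\TV(G(n,c/n),G(n,c/n,d))\to1$.
\item If $d/n^3\to\infty$, then $\sup_{p\in[0,1]}\TV(G(n,p),G(n,p,d))\to0$.
\end{enumerate}
\end{theorem}

Let $A$ be the adjacency matrix of $G$ and put $\Ab_{ij}=A_{ij}-p$. The signed triangle statistic is
\[
\tau(G)=\sum_{i<j<k}\tau_{ijk},\qquad \tau_{ijk}=\Ab_{ij}\Ab_{ik}\Ab_{jk}.
\]
Parts (a) and (b) are the two ends of the range in the next statement, since $np\log(1/p)$ has order $n$ when $p$ is fixed and order $\log n$ when $p=c/n$. The condition on $d$ is that of~\cite{LMSY}.

\begin{theorem}\label{th:upper}
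Fix $c,\eps>0$. If $c/n\le p\le1-\eps$ and $d/(np\log(1/p))^3\to0$, then
\[
\TV\big(\tau(G(n,p)),\,\tau(G(n,p,d))\big)\to1.
\]
\end{theorem}

Two observations shorten the proof. First, one lower bound on the slope of the intersection of two caps gives the mean of $\tau$ for all $p$ and $d$ at once (Section~\ref{sec:triangle}). Second, the variance of $\tau$ can be bounded in terms of its mean, using only that this intersection is monotone (Section~\ref{sec:upper}). No second geometric estimate is needed.

\medskip

For $n\le2$ the two models coincide, so part (c) follows from the next bound. Here $\KL$ denotes relative entropy, and logarithms are natural.

\begin{theorem}\label{th:lower}
For all $d>n\ge3$ and $p\in[0,1]$,
\[
2\,\TV\big(G(n,p),G(n,p,d)\big)^2\le \KL\big(G(n,p,d)\,\|\,G(n,p)\big)\le\binom n2\frac{n-2}{d-n}.
\]
\end{theorem}

The edges of $G(n,p,d)$ already have the right marginals, so we only have to show that the inner products are nearly independent. Whether they are nearly Gaussian is irrelevant. After a conditioning that reveals all the other inner products, $\langle X_1,X_2\rangle$ is a shifted and slightly contracted inner product on a sphere of lower dimension. The shift does not affect its entropy, and lowering the dimension can only increase it. Only the contraction has a cost, and that cost is explicit. This argument is given in Section~\ref{sec:lower}, which is independent of Sections~\ref{sec:triangle} and~\ref{sec:upper}.

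\medskip

We use the following standard facts about the sphere. If $Z$ is a standard Gaussian vector in $\mathbb{R}^d$, then $X=Z/|Z|$ is uniform on $\Sph$ and independent of $|Z|$. Consequently, the projection of $X$ on a fixed $\ell$-dimensional subspace has a uniform direction, independent of the component of $X$ orthogonal to that subspace. Its squared length has the $\mathrm{Beta}(\frac\ell2,\frac{d-\ell}2)$ law, that is, the law of
\begin{equation}\label{eq:beta}
\chi^2_\ell\big/\big(\chi^2_\ell+\chi^2_{d-\ell}\big)
\end{equation}
with independent chi-square variables. The case $\ell=1$ shows that $R:=\langle X_1,X_2\rangle$ satisfies $\E R^2=1/d$ and has density
\[
f_d(x)=\gamma_d\,(1-x^2)^{(d-3)/2},\qquad -1<x<1,
\]
where $\gamma_d$ is a normalizing constant. The case $\ell=2$ shows that the length $r$ of the projection on a plane satisfies
\begin{equation}\label{eq:plane}
\P(r^2>a)=(1-a)^{(d-2)/2},\qquad 0\le a<1.
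\end{equation}
This includes $d=2$, where $r=1$.

\section{An estimate for triangles in a geometric graph}\label{sec:triangle}

In this section and the next, $0<p<1$, and we write
\[
t=t_{p,d},\qquad y=1-t^2,\qquad q=\min\{p,1-p\}=\P(R\ge|t|).
\]
Conditioning on the common endpoint shows that any two edges of a triangle are independent in $G(n,p,d)$. Hence, in this model,
\[
\kappa:=\E\,\tau_{123}=\P(A_{12}=A_{13}=A_{23}=1)-p^3 .
\]
The goal of the section is the following bound on this excess probability.

\begin{lemma}\label{lem:triangle}
For all $d\ge2$ and $0<p<1$,
\[
\kappa\ge\frac{1-p}{100}\cdot\frac{q^3\log^{3/2}(1/q)}{\sqrt d}.
\]
\end{lemma}

By rotational invariance there is a function $g$ on $[-1,1]$ such that
\[
\E\big[\Ab_{13}\Ab_{23}\mid X_1,X_2\big]=g(R).
\]
Explicitly, $g(x)+p^2$ is the measure of the intersection of two caps of measure $p$ whose centers have inner product $x$. Note that
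\begin{equation}\label{eq:g}
\E\,g(R)=0\qquad\text{and}\qquad\kappa=\E\big[\Ab_{12}\,g(R)\big].
\end{equation}
We compute $g$ by slicing the sphere into circles. This is a known device: it is used in~\cite[Section~3.3]{BDER} to bound the slope of $g$ from above, and in~\cite[Appendix~A.1]{Hu} for unions of caps. See also~\cite[Section~4]{BGKZ} for formulas for such intersections.

\begin{lemma}\label{lem:caps}
The function $g$ is nondecreasing, and
\[
g(x)-g(t^2)\ge\tfrac19\,y^{d-5/2}\,(x-t^2)\qquad\text{for } t^2\le x\le1 .
\]
\end{lemma}

\begin{proof}
Replacing $(p,t,X_3)$ by $(1-p,-t,-X_3)$ almost surely changes the sign of both $\Ab_{13}$ and $\Ab_{23}$, so it leaves $g$ unchanged. We may therefore assume $t\ge0$.

Fix $X_1,X_2$ at angle $\theta=\arccos x$, and project $X_3$ on a plane containing them. Given the length $r$ of the projection, its direction is uniform on a circle. Vertex $3$ is joined to $i\in\{1,2\}$ when this direction lies within the angle $\alpha=\arccos(\min\{t/r,1\})\le\pi/2$ of $X_i$. These two arcs overlap in length $(2\alpha-\theta)_+=\int_\theta^\pi\one_{\{2\alpha>\varphi\}}\,d\varphi$. For $0<\varphi<\pi$, the event $2\alpha>\varphi$ is the event $r\cos(\varphi/2)>t$. Taking expectations and substituting $z=\cos\varphi$ gives
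\[
g(x)+p^2=\frac1{2\pi}\int_{-1}^x\P\Big(r^2>\frac{2t^2}{1+z}\Big)\frac{dz}{\sqrt{1-z^2}} .
\]
Thus $g$ is nondecreasing. For $z\ge t^2$ we have $1-z^2\le2y$, and by~\eqref{eq:plane} the probability in the integrand is at least
\[
\Big(\frac{1-t^2}{1+t^2}\Big)^{(d-2)/2}\ge y^{d-2}.
\]
The claim follows because $2\pi\sqrt2<9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:triangle}]
We work with the truncated means $m=\E R_+$ and $\lambda=\E[R\,\one_{\{R\ge|t|\}}]$. Since $xf_d(x)$ is a constant multiple of the derivative of $(1-x^2)^{(d-1)/2}$, we have exactly $\lambda=m\,y^{(d-1)/2}$. Moreover $2m=\E|R|\le1/\sqrt d$, and $1/\sqrt{2\pi}=\E(Z_1)_+=m\,\E|Z|\le m\sqrt d$. Therefore
\begin{equation}\label{eq:lambda}
m^2\ge\frac1{2\pi d}\qquad\text{and}\qquad 4d\lambda^2\le y^{d-1}\le2\pi d\lambda^2\le\pi q,
\end{equation}
where the last step is the Cauchy--Schwarz inequality $\lambda^2\le q\,\E R_+^2=q/(2d)$.

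Let $R'$ be an independent copy of $R$. By~\eqref{eq:g}, $\kappa$ is the covariance of $\one_{\{R\ge t\}}$ and $g(R)$, so
\[
\kappa=\E\big[(g(R)-g(R'))\,\one_{\{R\ge t>R'\}}\big].
\]
The integrand is nonnegative. We keep only the part where $R\ge|t|$ and $R'<\min\{t,0\}$; the latter event has probability $\min\{1-p,1/2\}\ge(1-p)/2$. On this part $g(R')\le g(t^2)$ and $R-t^2\ge(1-|t|)R\ge yR/2$. Lemma~\ref{lem:caps} and~\eqref{eq:lambda} now give
\begin{equation}\label{eq:kappa}
\kappa\ge\frac{1-p}{36}\,y^{d-3/2}\lambda\ge\frac{1-p}{9}\cdot\frac{d\lambda^3}{\sqrt y}=\frac{1-p}9\cdot\frac{q^3M^{3/2}}{\sqrt d},
\qquad\text{where } M:=\frac{d\,(\lambda/q)^2}{y^{1/3}}.
\end{equation}

Finally, $\lambda/q=\E\big[R\bigm| R\ge|t|\big]$ is at least $\E[R\mid R\ge0]=2m$, and is also at least $|t|$. By~\eqref{eq:lambda}, the first bound gives $M\ge2/\pi$, and the second gives
\[
M\ge d\,(1-y)\,y^{-1/3}\ge d\,(y^{-1/3}-1)\ge\frac d3\log\frac1y\ge\frac13\log\frac1{\pi q}.
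\]
Hence $\log(1/q)\le3M+\log\pi\le(3+\frac\pi2\log\pi)M\le4.8\,M$. Since $9\cdot4.8^{3/2}<100$, the lemma follows from~\eqref{eq:kappa}.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

Let $n\ge3$, and write $N=\binom n3\ge n^3/27$ and $v=p(1-p)\le q$. We bound the first two moments of $\tau$ under each hypothesis and then apply Chebyshev's inequality.

\subsection{Analysis of $\tau(G(n,p))$}

Under $H_0$ the variables $\Ab_{ij}$ are independent and centered, with variance $v$. The $\tau_{ijk}$ are therefore centered and orthogonal, and
\begin{equation}\label{eq:null}
\E\,\tau(G(n,p))=0,\qquad\Var\tau(G(n,p))=Nv^3 .
\end{equation}

\subsection{Analysis of $\tau(G(n,p,d))$}

Under $H_1$ the mean of $\tau$ is $N\kappa$. The same quantity $\kappa$ controls the variance.

\begin{lemma}\label{lem:variance}
For all $d\ge2$ and $0<p<1$, we have $\Var\tau(G(n,p,d))\le N\big(v^3+(1+9nv)\kappa\big)$.
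\end{lemma}

\begin{proof}
By rotational invariance, $\E[\tau_{123}\mid X_1]$ is constant. Hence triples with at most one common vertex give uncorrelated terms. Each triple shares exactly two vertices with $3(n-3)$ others, so it suffices to prove that
\begin{equation}\label{eq:two}
\E\,\tau_{123}^2\le v^3+\kappa\qquad\text{and}\qquad\E\,\tau_{123}\tau_{124}\le3v\kappa .
\end{equation}
The identity $\Ab_{ij}^2=v+(1-2p)\Ab_{ij}$ and the pairwise independence of the three edges give $\E\,\tau_{123}^2=v^3+(1-2p)^3\kappa$. As $\kappa\ge0$, this proves the first bound.

For the second, let $D=g(R)-g(t)$. Since $g$ is nondecreasing, $\Ab_{12}D\ge0$. Using~\eqref{eq:g} and $|\Ab_{12}|\ge v$, we get
\[
\kappa=\E|\Ab_{12}D|\ge v\,|\E D|=v\,|g(t)| .
\]
Since $\E|\Ab_{12}|=2v$, it follows that $\E|\Ab_{12}\,g(R)|\le\kappa+2v|g(t)|\le3\kappa$. Also $|g|\le v$ by the Cauchy--Schwarz inequality. Conditioning on $X_1$ and $X_2$, we conclude that
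\[
\E\,\tau_{123}\tau_{124}=\E\big[\Ab_{12}^2\,g(R)^2\big]\le v\,\E|\Ab_{12}\,g(R)|\le3v\kappa ,
\]
which is the second bound in~\eqref{eq:two}.
\end{proof}

\subsection{Concluding the proof}

Put $S=N\kappa^2/v^3$. Since $1-p\ge\eps$, $v\le q$ and $\eps p\le q\le p$, Lemma~\ref{lem:triangle} gives
\[
S\ge\frac{\eps^2N\,(q\log(1/q))^3}{10^4\,d}\ge\frac{\eps^5}{27\cdot10^4}\cdot\frac{(np\log(1/p))^3}{d}\to\infty .
\]
Consider the test that rejects $H_0$ when $\tau(G)\ge N\kappa/2$. By Chebyshev's inequality, \eqref{eq:null} and Lemma~\ref{lem:variance}, the sum of its two error probabilities is at most
\[
\frac{8v^3}{N\kappa^2}+\frac{4(1+9nv)}{N\kappa}
=\frac8S+\frac{4(1+9nv)}{\sqrt{SNv^3}}
\le\frac8S+\frac{21}{\sqrt S}\cdot\frac{1+9nv}{(nv)^{3/2}} .
\]
The last fraction is bounded because $nv\ge c\eps$. The error probabilities thus tend to $0$, which proves Theorem~\ref{th:upper} and parts (a) and (b) of Theorem~\ref{th:main}. \qed

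\section{Proof of the lower bound}\label{sec:lower}

We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information. We use the following textbook facts~\cite{CT}: the chain rule for $H$; the data processing inequality $I(\phi(U);\psi(F))\le I(U;F)$; Pinsker's inequality $2\,\TV^2\le\KL$; and, for a real random variable $U$ with a density,
\[
I(U;F)=h(U)-h(U\mid F),\qquad h(a+bU)=h(U)+\log b,\qquad h(U)\le-\E\log f(U).
\]
Here $a\in\mathbb{R}$ and $b>0$ are constants, $f$ is any probability density, and the entropies are assumed finite, as they are below. The last fact is Gibbs' inequality.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $V$ be the span of $X_3,\dots,X_n$. Almost surely $V^\perp$ has dimension $\ell=d-n+2\ge3$. For $i=1,2$ write
\[
X_i=Y_i+r_iU_i,\qquad Y_i\in V,\quad U_i\in V^\perp,\quad|U_i|=1,\quad r_i=\sqrt{1-|Y_i|^2},
\]
and let $F=(Y_1,Y_2,X_3,\dots,X_n)$. Then $F$ determines every edge indicator other than $A_{12}$, while $R=\langle X_1,X_2\rangle$ determines $A_{12}$.

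The law $G(n,p)$ is the product of the edge marginals of $G(n,p,d)$. Order the pairs $e$ of vertices arbitrarily. The chain rule, data processing and symmetry give
\begin{equation}\label{eq:chain}
\begin{split}
\KL\big(G(n,p,d)\,\|\,G(n,p)\big)&=\sum_eH(A_e)-H(A)=\sum_eI\big(A_e;(A_{e'})_{e'<e}\big)\\
&\le\sum_eI\big(A_e;(A_{e'})_{e'\ne e}\big)\le\binom n2\,I(R;F).
\end{split}
\end{equation}

Given $F$, the vectors $U_1,U_2$ are independent and uniform on the unit sphere of $V^\perp$. Hence $W=\langle U_1,U_2\rangle$ has density $f_\ell$ and is independent of $F$. Now $R=\langle Y_1,Y_2\rangle+r_1r_2W$, where the shift and the scale are functions of $F$. As $r_1$ and $r_2$ have the same law,
\begin{equation}\label{eq:cond}
h(R\mid F)=h(W)+\E\log(r_1r_2)=h(W)-\E\log(1/r_1^2).
\end{equation}
By~\eqref{eq:beta} and the identity $\E[1/\chi^2_\ell]=1/(\ell-2)$,
\begin{equation}\label{eq:scale}
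\E\log\frac1{r_1^2}\le\E\Big[\frac1{r_1^2}-1\Big]=\E\,\frac{\chi^2_{n-2}}{\chi^2_\ell}=\frac{n-2}{d-n}.
\end{equation}

It remains to compare $h(R)$ with $h(W)$. The unit vector $U_2$ is a function of $X_2,\dots,X_n$, so it is independent of $X_1$. Thus $r_1W=\langle X_1,U_2\rangle$ has the same law as $R$. Since $\ell\ge3$, the density $f_\ell(x)$ is a nonincreasing function of $|x|$. Gibbs' inequality and $r_1\le1$ therefore give
\begin{equation}\label{eq:compare}
h(R)=h(r_1W)\le-\E\log f_\ell(r_1W)\le-\E\log f_\ell(W)=h(W).
\end{equation}
Together, \eqref{eq:cond}, \eqref{eq:scale} and~\eqref{eq:compare} show that
\[
I(R;F)=h(R)-h(R\mid F)\le\frac{n-2}{d-n}.
\]
With~\eqref{eq:chain} and Pinsker's inequality, this proves Theorem~\ref{th:lower}, and hence part (c) of Theorem~\ref{th:main}.
\end{proof}

\end{document}
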